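# SMOOTHED POLYNOMIAL COMPLEXITY OF NEAR-APPROXIMATE DIRECTIONAL STATIONARITY FOR DEEP NETWORKS WITH RANDOM OFFSETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a polynomial smoothed complexity bound for directional stationarity in the training of deep neural networks. The depth, widths, samples, and piecewise affine activations are arbitrary, and the weights range over a compact convex set. Each breakpoint of each neuron is shifted, independently for each sample, by a Gaussian offset of standard deviation $\tau$. With probability at least $1-p$, a randomized first-order method returns a point within distance $\delta$ of an $\varepsilon$-directional stationary point of the perturbed problem. Its cost is polynomial in the size and magnitude of the instance, the product of the layer Lipschitz bounds, and $1/\tau$, $1/\varepsilon$, $1/\delta$, $1/p$. The degree does not depend on the depth, and no activation patterns are enumerated. The result extends to compositions of smooth functions with positive parts, a class for which the noiseless task is NP-hard. The main tool is a covering lemma on the integer grid, which proves that the nearby stationary point exists without constructing it. If only the inputs are perturbed, the guarantee holds unless the output fails a checkable rank test.

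**Key words.** deep neural network, directional stationarity, smoothed analysis, complementarity constraints, penalty method

**AMS subject classifications.** 90C26, 49J52, 90C33, 68Q25

## 1. Introduction.

A feed-forward network alternates affine maps with scalar activation functions. Every continuous piecewise affine activation can be written as

$$\sigma_\ell(t)=a_{\ell 0}+\sum_{k=1}^{k_\ell}\sigma_{\ell k}(t-t_{\ell k}),\qquad \sigma_{\ell k}(t)\triangleq a_{\ell k}\,t^+ + a'_{\ell k}\,t^-,$$

where $t^\pm\triangleq\max(\pm t,0)$. Given inputs $u^{s;0}=x^s$ for $s=1,\dots,S$, we consider $L$ hidden layers of widths $N_1,\dots,N_L$:

$$u_j^{s;\ell}=a_{\ell 0}+\sum_{k=1}^{k_\ell}\sigma_{\ell k}\left(W_j^\ell u^{s;\ell-1}+b_j^\ell-t_{\ell k}+\zeta^{s;\ell}_{jk}\right). \tag{1.1}$$

The *offsets* $\zeta^{s;\ell}_{jk}$ are part of the instance and are not trained. The usual network has $\zeta=0$. For the ReLU and the leaky ReLU, there is one offset per preactivation. With $\theta\triangleq(W^\ell,b^\ell)_{\ell=1}^{L+1}$ restricted to a nonempty compact convex set $\Theta$, the training problem is

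$$\underset{\theta\in\Theta}{\textbf{minimize}}\quad f(\theta)\triangleq\frac1S\sum_{s=1}^S\varphi_s\left(W^{L+1}u^{s;L}+b^{L+1}\right). \tag{1.2}$$

For definiteness, $\varphi_s$ is the squared or the logistic loss of sample $s$. A point $\theta^*\in\Theta$ is *$\varepsilon$-d(irectional)-stationary* if

$$f'(\theta^*;\theta-\theta^*)\ge-\varepsilon\,\|\theta-\theta^*\|\quad\text{for all }\theta\in\Theta. \tag{1.3}$$

Cui, He, and Pang [5] showed how to compute d-stationary points ($\varepsilon=0$) of deep networks in the limit. They treat the neuron outputs as variables, penalize the layer equations exactly, and apply majorization-minimization. Each of their iterations solves one convex program for every combination of nearly active pieces. The number of combinations can be exponential, and the convergence is subsequential and has no rate. Their work thus leaves the question of whether this kind of stationarity can be reached at polynomial cost.

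Other work avoids the enumeration or bounds the cost, but does not answer this question. Randomized methods for difference-of-convex programs solve only one or two subproblems per iteration, and their accumulation points are almost surely d-stationary [9, 12, 15]. The stochastic subgradient method reaches Clarke stationary points of tame functions [7], but it can be attracted to points that admit first-order descent [13]. Polynomial bounds are known for the weaker notion of Goldstein stationarity [21]. Coming within distance $\delta$ of an $\varepsilon$-stationary point, called *near-approximate stationarity*, has polynomial cost for weakly convex functions [6], a class that generally excludes (1.2). For general Lipschitz functions it requires exponentially many oracle calls [11]. Even testing (1.3) is co-NP-hard for piecewise affine functions [19].

It is natural to hope that such difficulties disappear under a small random perturbation, in the sense of smoothed analysis [18]. Stationarity can indeed be tested efficiently when the active kinks are linearly independent [10, 20], and this independence is generic [2, 17]. Genericity, however, gives no complexity bound. Among exponentially many activation patterns, some may remain exponentially close to degenerate, and a descent method may be drawn to exactly those.

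The goal of this paper is to obtain a polynomial bound nonetheless. The *size* of (1.2) is the number of parameters plus the number of offsets. Let $B\ge1$ bound the norms of the inputs, labels, activation coefficients, breakpoints, and elements of $\Theta$. Put

$$\chi_\ell\triangleq\sum_{k=1}^{k_\ell}\max(|a_{\ell k}|,|a'_{\ell k}|),\qquad \Gamma\triangleq\prod_{\ell=1}^L\max\Big(1,\ \chi_\ell\max_{\theta\in\Theta}\|W^\ell\|\Big),$$

where matrix norms are spectral. A product of this kind is also the exact penalty threshold in [5, (2.9)]. It equals one for ReLU layers with $\|W^\ell\|\le1$, and it is polynomial in $B$ and the size at any fixed depth. In general it can grow exponentially with the depth.

**THEOREM 1.1.** *Let the offsets in* (1.1) *be independent $\mathcal N(0,\tau^2)$ variables, let $\tau,\varepsilon,\delta,p\in(0,1]$, and let $\theta^0\in\Theta$ be chosen independently of the offsets. There is a randomized algorithm that, with probability at least $1-p$ over the offsets and its own draws, returns $\bar\theta\in\Theta$ such that*

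(a) $f(\bar\theta)\le f(\theta^0)+\varepsilon$;

(b) *an $\varepsilon$-d-stationary point of* (1.2) *lies within distance $\delta$ of $\bar\theta$.*

*The number of real operations and projections onto $\Theta$ is bounded by a universal polynomial in the size, $B$, $\Gamma$, $1/\tau$, $1/\varepsilon$, $1/\delta$, and $1/p$.*

Real operations include elementary functions and uniform random draws. Both conclusions concern the nonsmooth loss with the offsets actually given. To our knowledge, this is the first polynomial smoothed bound of this kind for deep networks.

The proof has three parts. First, a projected gradient loop finds multipliers that satisfy the stationarity conditions approximately. Such multipliers prove nothing if some neuron is close to a breakpoint, since crossing it may open a direction of descent. Second, an outer loop over resampled instances makes it likely that the final run moves very little. Third, a counting argument shows that, for most data, the existence of approximate multipliers in a small ball implies the existence of others in that ball for which every neuron is either on a breakpoint or well away from it. The latter do imply stationarity nearby. The algorithm never has to find them, and so we never have to bound the degeneracy of its iterates.

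## 2. Reformulation with complementarity constraints.

We work with a more general problem, which is a version of the abs-normal form [10]. As in [5], the intermediate quantities become variables. There are $m$ *gates*, and gate $i$ is represented by a pair $(v_i^+,v_i^-)$. The vector of all pairs belongs to

$$\mathcal C\triangleq\{v\in\mathbb R^{2m}\mid v\ge0,\ v_i^+v_i^-=0\text{ for } i=1,\dots,m\}.$$

We also index the entries of $v$ by $a=1,\dots,2m$. Let $\Theta\subset\mathbb R^n$ be nonempty, compact, and convex, let $\omega\in\mathbb R^q$ be the data to be perturbed, and write $z\triangleq(\theta,v)$. Let $\varphi(z,\omega)$ and $g_i(z,\omega)$ be continuously differentiable, where $g_i$ depends on $v$ only through the pairs $1,\dots,i-1$. Set

$$h_i(z,\omega)\triangleq v_i^+-v_i^--g_i(z,\omega).$$

For every $e\in\mathbb R^m$, forward substitution gives a unique solution $v=V(\theta,\omega,e)\in\mathcal C$ of $h(\theta,v,\omega)=e$. The problem is

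$$\underset{\theta\in\Theta}{\textbf{minimize}}\quad f(\theta,\omega)\triangleq\varphi\big(\theta,V(\theta,\omega,0),\omega\big). \tag{2.1}$$

Its objective is locally Lipschitz and directionally differentiable. Weight sharing, skip connections, max-pooling, and smooth regularizers all fit this form.

Let $\mathbb B$ denote the closed Euclidean unit ball of the relevant space. We fix a compact convex set $\Omega\subset\mathbb R^q$ and make two assumptions.

**(A1)** For some $\Lambda\ge1$, the map $V$ is $\Lambda$-Lipschitz on $\Theta\times(\Omega+\mathbb B)\times\mathbb B$. Moreover, on the convex set

$$\mathcal U\triangleq\operatorname{conv}\{(\theta,V(\theta,\omega,e),\omega)\mid\theta\in\Theta,\ \omega\in\Omega+\mathbb B,\ e\in\mathbb B\}+\mathbb B,$$

we have $|\varphi|\le\Lambda$, and $\varphi$, $h$, $\nabla\varphi$, and the Jacobian $\nabla h$ are $\Lambda$-Lipschitz.

**(A2)** The vector $\omega$ is random, and for every $b\in\mathbb R^q$ the total variation distance between the laws of $\omega$ and $\omega+b$ is at most $\|b\|/\tau$.

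By Pinsker's inequality, (A2) holds for a Gaussian vector with covariance $\tau^2I$ and any mean. By (A1), $f$ is $2\Lambda^2$-Lipschitz on $\Theta\times(\Omega+\mathbb B)$. If $z\in\Theta\times\mathcal C$, $\omega\in\Omega+\mathbb B$, and $\|h(z,\omega)\|\le1$, then $v=V(\theta,\omega,h(z,\omega))$. Hence $\mathcal U$ contains the unit ball around $(z,\omega)$, and

$$|\varphi(z,\omega)-f(\theta,\omega)|\le\Lambda^2\|h(z,\omega)\|. \tag{2.2}$$

We shall prove somewhat more than (1.3). Call $\theta^*\in\Theta$ an *$(\varepsilon,R)$-local minimizer for $\omega$* if

$$f(\theta,\omega)\ge f(\theta^*,\omega)-\varepsilon\|\theta-\theta^*\|\quad\text{for all }\theta\in\Theta\text{ with }\|\theta-\theta^*\|<R.$$

Such a point is $\varepsilon$-d-stationary.

The next definition expresses that the noise can move the gates that are near their breakpoints.

**DEFINITION 2.1.** Let $v=V(\theta,\omega,0)$, $F=\{a\mid v_a\ge\kappa\}$, and $G=[\,\nabla_{v_F}h\ \ \nabla_\omega h\,](\theta,v,\omega)$. The pair $(\theta,\omega)$ is *$\kappa$-regular* if $GG^T\succeq\kappa^2I$.

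This condition involves no derivatives with respect to $\theta$. If $\omega$ contains an additive offset for every gate, then $\nabla_\omega h$ contains the block $-I$, and *every* pair is $1$-regular.

### 2.1. Specialization to (1.2).

Take one gate for each index $(s,\ell,j,k)$, ordered by layers, with $g$ equal to the argument of $\sigma_{\ell k}$ in (1.1). Each hidden vector $u^{s;\ell}$ is then affine in $v$. Let $\omega$ consist of the offsets, the inputs, or both. In each case, $h$ and the network outputs are polynomials of degree at most two in $(\theta,v,\omega)$.

Let $\Pi$ denote a suitable universal polynomial in the size, $B$, and $\max_{\omega\in\Omega}\|\omega\|$. Consider the forward passes $u$ and $\tilde u$ for two arguments of $V$ at distance $D$. They satisfy

$$\begin{aligned}
\|u^{s;\ell}\|&\le\chi_\ell\|W^\ell\|\,\|u^{s;\ell-1}\|+\Pi,\\
\|u^{s;\ell}-\tilde u^{s;\ell}\|&\le\chi_\ell\|W^\ell\|\,\|u^{s;\ell-1}-\tilde u^{s;\ell-1}\|+\Pi\,(1+\|\tilde u^{s;\ell-1}\|)\,D.
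\end{aligned}$$

Unrolling either recursion multiplies the largest inhomogeneous or initial term by at most $(L+1)\Gamma$. Thus the norm and the Lipschitz constant of $V$, and the radius of $\mathcal U$, are polynomial in $\Pi$ and $\Gamma$. The squared and logistic losses have bounded second derivatives. Therefore (A1) holds with $\Lambda$ a universal polynomial in $\Pi$ and $\Gamma$.

### 2.2. The problem without noise.

The following simple reduction, in the spirit of [1, 19], explains why some perturbation is needed in (2.1).

**PROPOSITION 2.2.** *For problems* (2.1) *that do not depend on $\omega$ and have polynomially bounded $\Lambda$, it is NP-hard to find a point within distance $1/3$ of a $1/(2\sqrt n)$-d-stationary point.*

*Proof.* Take a graph with $n-1$ vertices, edge set $E$, and maximum cut size $c^*$, and take an integer $1\le k\le|E|$. With one gate per edge, define

$$f(x,t)=(2k-1)t-\sum_{ij\in E}|x_i-x_j|,\qquad\Theta=\{(x,t)\mid\|x\|_\infty\le t\le1\}.$$

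Let $\theta=(x,t)$ be $1/(2\sqrt n)$-d-stationary. If $t=0$, testing (1.3) at a maximum cut gives $2k-1-2c^*\ge-1/2$, so $c^*<k$.

If $t>0$, testing at the origin gives $f(\theta)\le t/2$ by homogeneity. Then $2tc^*\ge\sum|x_i-x_j|>(2k-2)t$, so $c^*\ge k$. Choosing a sign for each edge, we obtain an integer vector $c$ with zero sum such that $c^Tx'\le\sum|x_i'-x_j'|$ for all $x'$, with equality at $x$. The number $\|c\|_1$ is even and exceeds $2k-2$. Hence $f$ has derivative at most $-1$ in the direction $(\operatorname{sign}c,1)$, whose norm is at most $\sqrt n$. This direction is feasible if $t<1$, so $t=1$.

Thus $t\in\{0,1\}$, and knowing $t$ to within $1/3$ decides whether $c^*\ge k$. ∎

## 3. The resampled penalty algorithm.

Given $\varepsilon,\delta,p,\kappa\in(0,1]$, choose an integer

$$A\ge\max\{100,\ \Lambda,\ m,\ q,\ 1/\tau,\ 1/\varepsilon,\ 1/\delta,\ 1/p,\ 1/\kappa\}.$$

From now on we use (A1) and (2.2) with $A$ in place of $\Lambda$. All parameters are powers of $A$, chosen for ease of verification:

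$$\alpha=A^{-4},\quad\gamma=A^{-17},\quad\Delta=A^{-29},\quad r=A^{-40},\quad\rho=A^{49},\quad T=A^{24}. \tag{3.1}$$

Here $\alpha$ is a gradient tolerance, $\Delta$ a resampling radius, $\rho$ a penalty parameter, and $T$ a number of rounds. The movement threshold $\gamma$ and the margin $r$ appear only in the analysis.

The inner loop uses a quadratic penalty, as in the method of auxiliary coordinates [4], together with a small charge for leaving the starting point $\theta^\circ$:

$$\Psi(z)\triangleq\varphi(z,\omega)+\frac\rho2\|h(z,\omega)\|^2+\alpha\sqrt{\|\theta-\theta^\circ\|^2+\rho^{-2}}.$$

A nearest point of $\mathcal C$ is obtained pair by pair. We keep the positive part of the larger entry (the first in a tie) and set the other entry to zero.

---

**Algorithm PG$(\theta^\circ,\omega)$: Projected gradient loop**

**Initialization.** Set $z=(\theta^\circ,V(\theta^\circ,\omega,0))$ and $\lambda=5A^2\rho$.

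**Step 1.** Let $z^{\rm new}$ be the nearest point of $\Theta\times\mathcal C$ to $z-\nabla\Psi(z)/(2\lambda)$.

**Step 2.** If $3\lambda\|z^{\rm new}-z\|\le\alpha$, return the $\theta$-component of $z^{\rm new}$. Otherwise replace $z$ by $z^{\rm new}$ and go to Step 1.

---

**Algorithm RP: Resampled penalty method for (2.1)**

**Initialization.** The input is $\omega$ and $\theta^0\in\Theta$. Draw $J$ uniformly from $\{1,\dots,T\}$ and $\xi^1,\dots,\xi^T$ uniformly from $[-\Delta,\Delta]^q$, all independently.

**Step 1.** Set $\omega^\circ=\omega-\xi^J$.

**Step 2.** For $j=1,\dots,J$, compute $\theta^j=\mathrm{PG}(\theta^{j-1},\omega^\circ+\xi^j)$.

**Step 3.** Return $\bar\theta=\theta^J$.

---

The last call uses the given data $\omega$. The earlier calls use nearby data from which $\omega$ is statistically almost indistinguishable.

**THEOREM 3.1.** *Assume* (A1) *and* (A2), *and fix $\theta^0\in\Theta$ independently of $\omega$. The following statements hold for Algorithm RP.*

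(a) *If $\omega\in\Omega$, it takes at most $A^{86}$ projected gradient steps, and $f(\bar\theta,\omega)\le f(\theta^0,\omega)+\varepsilon$.*

(b) *The probability that $\omega\in\Omega$, the pair $(\bar\theta,\omega)$ is $\kappa$-regular, and yet no $(\varepsilon,A^{-43})$-local minimizer for $\omega$ lies within distance $\delta$ of $\bar\theta$, is at most $p$.*

The proof is completed in section 5. We begin with the inner loop.

For $z=(\theta,v)\in\Theta\times\mathcal C$, let $\mathcal T(z)$ be the set of directions $d=(\theta'-\theta,d_v)$, with $\theta'\in\Theta$, that obey the following rules in each pair:

- if one entry of $v$ is positive, then $d_v$ vanishes at the other entry;
- if both entries of $v$ vanish, then both entries of $d_v$ are nonnegative.

The set $\mathcal T(z)$ depends only on $\theta$ and the support of $v$. Furthermore,

$$z'\in\Theta\times\mathcal C\ \text{ and }\ \operatorname{supp}v\subseteq\operatorname{supp}v'\quad\Longrightarrow\quad z'-z\in\mathcal T(z). \tag{3.2}$$

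Write $\mathcal L_\mu\triangleq\varphi+\mu^Th$. We call $(z,\mu)$ an *$(\eta,\beta)$-certificate for $\omega$* if $z\in\Theta\times\mathcal C$ and

$$\|h(z,\omega)\|\le\eta,\qquad\|\mu\|\le2A^2,\qquad\nabla_z\mathcal L_\mu(z,\omega)^Td\ge-\beta\|d\|\quad\forall\,d\in\mathcal T(z). \tag{3.3}$$

This is an approximate form of strong stationarity [16]. For such a $\mu$, the gradient $\nabla\mathcal L_\mu$ is $3A^3$-Lipschitz on $\mathcal U$.

**LEMMA 3.2.** *Let $\theta^\circ\in\Theta$ and $\omega\in\Omega+\mathbb B$. Algorithm PG stops within $A^{62}$ steps. Its last iterate $z=(\theta,v)$, together with $\mu=\rho\,h(z,\omega)$, is a $(2A^{-47},2\alpha)$-certificate for $\omega$, and*

$$f(\theta,\omega)+\alpha\|\theta-\theta^\circ\|\le f(\theta^\circ,\omega)+A^{-45}. \tag{3.4}$$

*Proof.* We suppress $\omega$ and proceed in three steps.

*Step 1: Termination.* The initial value of $\Psi$ is $\Psi_0=f(\theta^\circ)+\alpha/\rho\le A+1$. Suppose that an iterate $z$ satisfies $\|h(z)\|\le1$ and $\Psi(z)\le\Psi_0$, as the first one does. On the unit ball around $z$ we have $\|h\|\le2A$, so $\nabla\Psi$ is Lipschitz there with constant $A+3A^2\rho+\alpha\rho\le\lambda$. Also, $\|\nabla\Psi(z)\|\le3A\rho<\lambda$.

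Put $s=z^{\rm new}-z$. Comparing $z^{\rm new}$ with $z$ in the projection gives $\nabla\Psi(z)^Ts\le-\lambda\|s\|^2$. Thus $\|s\|<1$ and

$$\Psi(z^{\rm new})\le\Psi(z)-\tfrac\lambda2\|s\|^2.$$

Since $\varphi(z^{\rm new})\ge-A$, we obtain $\|h(z^{\rm new})\|^2\le6A/\rho\le1$, and the induction continues. Every step except the last lowers $\Psi$ by at least $\alpha^2/(18\lambda)$, and the total decrease is at most $3A$. The number of steps is therefore at most $1+54A\lambda/\alpha^2\le A^{62}$.

*Step 2: The certificate.* Let $y=z-\nabla\Psi(z)/(2\lambda)$ be the point projected at the last step. We have $(y-z^{\rm new})^Td\le0$ for all $d\in\mathcal T(z^{\rm new})$. For the $\theta$-block, this is the usual property of a convex projection. For a pair, a positive entry of the projection equals the corresponding entry of $y$, and a zero projection means that both entries of $y$ are nonpositive. It follows that $(\nabla\Psi(z)+2\lambda s)^Td\ge0$, whence

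$$\nabla\Psi(z^{\rm new})^Td\ge-3\lambda\|s\|\|d\|\ge-\alpha\|d\|.$$

The last term of $\Psi$ has a gradient of norm at most $\alpha$. This proves the last inequality in (3.3) with $\beta=2\alpha$.

Now let $z=(\theta,v)$ denote the last iterate, and put $e=h(z)$. For small $t>0$, the direction $d=(0,V(\theta,\omega,(1-t)e)-v)$ belongs to $\mathcal T(z)$ by (3.2). It satisfies $\|d\|\le At\|e\|$ and $\nabla_zh(z)d=-te+O(t^2)$. The inequality just proved gives

$$t\rho\|e\|^2\le(A+2\alpha)At\|e\|+O(t^2).$$

Hence $\|\mu\|=\rho\|e\|\le2A^2$ and $\|e\|\le2A^{-47}$.

*Step 3: Descent.* By (2.2),

$$f(\theta)\le\varphi(z)+A^2\|e\|\le\varphi(z)+\tfrac\rho2\|e\|^2+A^4/(2\rho).$$

Together with $\Psi(z)\le\Psi_0$, this yields (3.4). ∎

## 4. From certificates to stationary points.

A certificate controls only the directions in $\mathcal T(z)$. If a positive entry of $v$ is tiny, then feasible points very close to $z$ need not lie in these directions. We first show that this is the only obstruction, and then show that it can be removed for most data.

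### 4.1. Certificates with a margin.

**LEMMA 4.1.** *Let $\omega\in\Omega+\mathbb B$, and let $((\theta,v),\mu)$ be an $(A^{-46},3\alpha)$-certificate for $\omega$ in which every positive entry of $v$ is at least $r$. Then there is a $(1/A,A^{-43})$-local minimizer for $\omega$ within distance $A^{-42}$ of $\theta$.*

*Proof.* We again suppress $\omega$. Put $R=A^{-42}$ and $z=(\theta,v)$. For $\theta'\in\Theta$ with $\|\theta'-\theta\|\le R$, let $v'=V(\theta',\omega,0)$ and $z'=(\theta',v')$. Then

$$\|v'-v\|\le A(R+A^{-46})\le2AR<r.$$

So $d=z'-z\in\mathcal T(z)$ by (3.2), and $\|d\|\le3AR$. By (2.2) and (3.3), we have $\mathcal L_\mu(z)\ge f(\theta)-3A^{-44}$. Since $h(z')=0$,

$$\begin{aligned}
f(\theta')=\mathcal L_\mu(z')&\ge\mathcal L_\mu(z)-3\alpha\|d\|-\tfrac32A^3\|d\|^2\\
&\ge f(\theta)-\left(3A^{-2}+9A^{-3}+14A^{-37}\right)R\ \ge\ f(\theta)-4A^{-2}R.
\end{aligned}$$

We conclude as in Ekeland's principle [8]. Let $\theta^*$ minimize $f(\theta')+\|\theta'-\theta\|/A$ over these $\theta'$. Comparison with $\theta$ gives $\|\theta^*-\theta\|\le4R/A\le R/2$. By minimality and the triangle inequality,

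$$f(\theta')\ge f(\theta^*)-\|\theta'-\theta^*\|/A$$

for all $\theta'\in\Theta$ within distance $R/2$ of $\theta^*$. Finally, $R/2\ge A^{-43}$. ∎

### 4.2. A covering lemma.

Enlarging the positive entries of a certificate produces, up to a small error, a certificate for different data. We want to reach the given data in this way while enlarging *every* positive entry. The difficulty is that the set of positive entries depends, in an uncontrolled way, on the data from which we start. The next lemma allows an arbitrary dependence.

Its role resembles that of the isolation lemmas in [3, 14]. Those results concern the optimum of a random linear objective. Here there is no objective, and we average over all candidates.

**LEMMA 4.2.** *Let $\mathcal G=\{0,\dots,K-1\}^M$ and $\mathcal D\subseteq\mathcal G$. Assign to each $\hat w\in\mathcal D$ an arbitrary set $P(\hat w)\subseteq\{1,\dots,M\}$. Call $w\in\mathcal D$ exceptional if there is no $\hat w\in\mathcal D$ with*

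$$w-\hat w\ge0\quad\text{and}\quad\operatorname{supp}(w-\hat w)=P(\hat w). \tag{4.1}$$

*Then the number of exceptional points is at most $\dfrac{M(1+M\ln K)}{K}\,|\mathcal G|$.*

*Proof.* Say that $\hat w\in\mathcal D$ *reaches* $w\in\mathbb Z^M$ if $w-\hat w\ge0$ and $\operatorname{supp}(w-\hat w)\subseteq P(\hat w)$. Let $c(w)$ be the number of points that reach $w$. Let $c_a(w)\le c(w)$ be the number of these for which $a\in P(\hat w)$, and let $\mathbf e_a$ be the $a$th unit vector.

Every point counted by $c_a(w-\mathbf e_a)$ is also counted by $c_a(w)$. The points counted by $c_a(w)$ but not by $c_a(w-\mathbf e_a)$ are exactly those that reach $w$ and have $a\in P(\hat w)$ and $\hat w_a=w_a$.

Let $w$ be exceptional. It reaches itself, so $c(w)\ge1$. Each point that reaches $w$ violates (4.1), and so it has $\hat w_a=w_a$ for some $a\in P(\hat w)$. Let $H(k)=\sum_{i=1}^k1/i$, with $H(0)=0$. Then

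$$1\le\sum_{a=1}^M\frac{c_a(w)-c_a(w-\mathbf e_a)}{c(w)}\le\sum_{a=1}^M\Big[H(c_a(w))-H(c_a(w-\mathbf e_a))\Big].$$

The bracketed terms are nonnegative for every $w\in\mathcal G$. For fixed $a$, they telescope along each of the $K^{M-1}$ grid lines parallel to $\mathbf e_a$, to at most $H(K^M)\le1+M\ln K$. Summing over $w$ and $a$ proves the claim. ∎

### 4.3. Removing the obstruction for most data.

**PROPOSITION 4.3.** *Fix a $1/(2A)$-regular pair $(\theta^\circ,\omega^\circ)\in\Theta\times(\Omega+\frac12\mathbb B)$. Let $\mathcal E$ be the set of $\omega\in\Omega+\mathbb B$ such that*

(i) $\|\mathrm{PG}(\theta^\circ,\omega)-\theta^\circ\|\le\gamma$, *and*

(ii) *no $(1/A,A^{-43})$-local minimizer for $\omega$ lies within distance $2\gamma$ of $\theta^\circ$.*

*If $\xi$ is uniform on $[-\Delta,\Delta]^q$, then $\mathbb P(\omega^\circ+\xi\in\mathcal E)\le3A^{-2}$.*

*Proof.* We construct a grid of data vectors, show that few of its points lie in $\mathcal E$, and average over translates of the grid.

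*Step 1: The grid.* Put $v^\circ=V(\theta^\circ,\omega^\circ,0)$ and $y^\circ=(\theta^\circ,v^\circ,\omega^\circ)$. Let $F$ and $G$ be as in Definition 2.1 with threshold $1/(2A)$. The matrix $G$ has a right inverse of norm at most $2A$. Applying it to $-\nabla_vh(y^\circ)$ gives a linear map

$$Q=(Q_1,Q_2):\mathbb R^{2m}\to\mathbb R^{2m}\times\mathbb R^q,\qquad\|Q\|\le2A^2,$$

such that $Q_1t$ is supported in $F$ and

$$\nabla_vh(y^\circ)(t+Q_1t)+\nabla_\omega h(y^\circ)\,Q_2t=0\quad\text{for all }t. \tag{4.2}$$

Take $M=2m$ and $K=A^5$. Fix $\xi\in[-\Delta,\Delta]^q$, and define

$$\omega(w)\triangleq\omega^\circ+\xi+rQ_2w,\qquad w\in\mathcal G.$$

We have $\|\xi\|\le\sqrt q\,\Delta\le A^{-28}/10$. For $w\in\mathcal G$, we also have

$$\|rw\|\le rK\sqrt{2m}\le A^{-34}/7,\qquad\|rQ_2w\|\le A^{-32}. \tag{4.3}$$

In particular, $\|\omega(w)-\omega^\circ\|\le\gamma$, and so $\omega(w)\in\Omega+\mathbb B$.

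Let $\mathcal D$ consist of the $\hat w\in\mathcal G$ for which $\omega(\hat w)$ satisfies (i). For such a $\hat w$, let $((\hat\theta,\hat v),\hat\mu)$ be the certificate produced by $\mathrm{PG}(\theta^\circ,\omega(\hat w))$, and put $P(\hat w)\triangleq\operatorname{supp}\hat v$.

*Step 2: Moving a certificate.* Suppose that $w\in\mathcal D$ is not exceptional, and choose $\hat w$ as in (4.1). We claim that $\omega(w)\notin\mathcal E$. Set

$$t=r(w-\hat w),\qquad v=\hat v+t+Q_1t,\qquad\hat y=(\hat\theta,\hat v,\omega(\hat w)),\qquad y=(\hat\theta,v,\omega(w)).$$

Then $y-\hat y=(0,\,t+Q_1t,\,Q_2t)$. Since $w-\hat w\in\mathcal G$, (4.2) and (4.3) give

$$\nabla h(y^\circ)(y-\hat y)=0,\qquad\|y-\hat y\|\le(1+2A^2)\|t\|\le A^{-32}. \tag{4.4}$$

Each of $\|\hat\theta-\theta^\circ\|$, $\|\omega(\hat w)-\omega^\circ\|$, and $\|h(\hat y)\|$ is at most $\gamma$. Hence $\|\hat v-v^\circ\|\le2A\gamma$ by (A1). The segment from $\hat y$ to $y$ thus lies within distance $3A\gamma$ of $y^\circ$, and in particular in $\mathcal U$. We verify the hypotheses of Lemma 4.1 for $((\hat\theta,v),\hat\mu)$ and $\omega(w)$.

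*Support and margin.* If $a\in F$, then both $\hat v_a$ and $v_a$ are at least $1/(2A)-3A\gamma\ge r$. In particular, $F\subseteq P(\hat w)$. If $a\in P(\hat w)\setminus F$, then $v_a=\hat v_a+t_a\ge r$ by (4.1). If $a\notin P(\hat w)$, then $\hat v_a=t_a=(Q_1t)_a=0$. So $v$ has the same support as $\hat v$, belongs to $\mathcal C$, and has all its positive entries at least $r$.

*Residual.* By Lemma 3.2, (4.4), and the Lipschitz continuity of $\nabla h$,

$$\|h(y)\|\le2A^{-47}+A\cdot3A\gamma\cdot A^{-32}=5A^{-47}\le A^{-46}.$$

*Multiplier inequality.* The supports agree, so $\mathcal T(\hat\theta,v)=\mathcal T(\hat\theta,\hat v)$. Between $\hat y$ and $y$, the gradient of $\mathcal L_{\hat\mu}$ changes by at most $3A^3A^{-32}\le\alpha$. Hence (3.3) holds with $\beta=3\alpha$.

Lemma 4.1 now gives a $(1/A,A^{-43})$-local minimizer for $\omega(w)$ within distance $\gamma+A^{-42}\le2\gamma$ of $\theta^\circ$. This proves the claim.

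*Step 3: Averaging.* If $\omega(w)\in\mathcal E$, then $w\in\mathcal D$ by (i), and $w$ is exceptional by Step 2. Let $w$ be uniform on $\mathcal G$ and independent of $\xi$. Applying Lemma 4.2 for each $\xi$ gives

$$\mathbb P(\omega^\circ+\xi+rQ_2w\in\mathcal E)\le\frac{2A(1+10A\ln A)}{A^5}\le2A^{-2}.$$

The map $Q_2$ does not depend on $\xi$. For each fixed $w$, the laws of $\xi$ and $\xi+rQ_2w$ differ in total variation by at most

$$\frac{\|rQ_2w\|_1}{2\Delta}\le\frac{\sqrt q\,A^{-32}}{2A^{-29}}\le A^{-2}.$$

Adding the two bounds completes the proof. ∎

## 5. Proofs of the main theorems.

Proposition 4.3 requires a center that is fixed before the final perturbation is drawn. The outer loop supplies such a center. All events used here and in section 4.3 are measurable, because PG is a Borel map and the pairs $(\theta^*,\omega)$ for which $\theta^*$ is an $(\varepsilon,R)$-local minimizer form a closed set.

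*Proof of Theorem* 3.1. For the analysis, continue the recursion of Algorithm RP up to $j=T$.

*Step 1: Few rounds move far.* Suppose that $\omega^\circ\in\Omega+\frac12\mathbb B$, which is the case if $\omega\in\Omega$. Since $f$ is $2A^2$-Lipschitz and $\|\xi^j\|\le A^{-28}/10$,

$$|f(\theta,\omega^\circ+\xi^j)-f(\theta,\omega^\circ)|\le A^{-26}/5\quad\text{for all }\theta\in\Theta. \tag{5.1}$$

Combining this with (3.4) gives

$$f(\theta^j,\omega^\circ)+\alpha\|\theta^j-\theta^{j-1}\|\le f(\theta^{j-1},\omega^\circ)+A^{-26}/2. \tag{5.2}$$

Sum (5.2) up to $J\le A^{24}$, and apply (5.1) with $j=J$ at $\theta^0$ and at $\bar\theta$. This gives $f(\bar\theta,\omega)\le f(\theta^0,\omega)+A^{-2}$. By Lemma 3.2, there are at most $TA^{62}=A^{86}$ steps. This proves (a).

Summing (5.2) up to $T$ gives $\alpha\sum_j\|\theta^j-\theta^{j-1}\|\le3A$. Therefore

$$\#\{j\le T\mid\|\theta^j-\theta^{j-1}\|>\gamma\}\le\frac{3A}{\alpha\gamma}=3A^{-2}\,T. \tag{5.3}$$

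*Step 2: A change of law.* Since $\omega=\omega^\circ+\xi^J$, the event $\mathcal F$ described in (b) is determined by $(\omega^\circ,J,\xi^1,\dots,\xi^T)$. Let $\mathbb P'$ be the law of this tuple under which $\omega^\circ$ has the distribution in (A2) and is independent of the algorithm's draws. Conditionally on these draws, the true law of $\omega^\circ$ is that distribution shifted by $-\xi^J$. Thus (A2) gives

$$\mathbb P(\mathcal F)\le\mathbb P'(\mathcal F)+A^{-2}.$$

*Step 3: The last round.* On $\mathcal F$ we have $\omega^\circ\in\Omega+\frac12\mathbb B$. We work under $\mathbb P'$ and condition on such a value of $\omega^\circ$. The index $J$ is now independent of the whole sequence $\theta^0,\dots,\theta^T$. By (5.3), the probability that $\|\theta^J-\theta^{J-1}\|>\gamma$ is at most $3A^{-2}$.

Suppose that $\mathcal F$ occurs and $\|\theta^J-\theta^{J-1}\|\le\gamma$. The points

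$$\big(\theta^J,V(\theta^J,\omega,0),\omega\big)\quad\text{and}\quad\big(\theta^{J-1},V(\theta^{J-1},\omega^\circ,0),\omega^\circ\big)$$

are then at distance at most $3A\gamma$. Their $v$-entries and their Jacobians $\nabla h$ differ by at most $3A^2\gamma\le1/(2A)$. The pair $(\theta^J,\omega)$ is $\kappa$-regular with $\kappa\ge1/A$, and adding columns to $G$ can only increase $GG^T$. Hence $(\theta^{J-1},\omega^\circ)$ is $1/(2A)$-regular.

Moreover, $\omega^\circ+\xi^J$ belongs to the set $\mathcal E$ associated with this pair. Condition (i) holds by assumption. Condition (ii) follows from the definition of $\mathcal F$, because $3\gamma\le\delta$ and $1/A\le\varepsilon$.

Conditionally on $\omega^\circ$, on $J=j$, and on $\xi^1,\dots,\xi^{j-1}$, the pair $(\theta^{j-1},\omega^\circ)$ is fixed and $\xi^j$ is uniform. By Proposition 4.3, this second case also has probability at most $3A^{-2}$. Altogether, $\mathbb P(\mathcal F)\le7A^{-2}\le p$. ∎

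*Proof of Theorem* 1.1. Take $\omega=\zeta$, so that $q=m$, and let $\Omega=\sqrt{2m/p}\;\mathbb B$. By Markov's inequality, $\mathbb P(\omega\notin\Omega)\le p/2$; in that case the algorithm just returns $\theta^0$. Assumption (A2) holds, and section 2.1 gives (A1) with a polynomial $\Lambda$. Every pair is $1$-regular. Apply Theorem 3.1 with $\kappa=1$ and with $p/2$ in place of $p$. Each step costs one projection onto $\Theta$ and polynomially many real operations. ∎

Taking $\omega$ to be the inputs, and $\Omega$ a ball of polynomial radius that contains $\omega$ with probability at least $1-p/2$, gives the following variant.

**COROLLARY 5.1.** *Let $\zeta=0$, and perturb each coordinate of each input $x^s$ by an independent $\mathcal N(0,\tau^2)$ variable, with $\tau\le1$. Fix $\theta^0$ independently of this noise. With probability at least $1-p$, conclusion* (a) *of Theorem* 1.1 *holds, and either conclusion* (b) *holds or $(\bar\theta,\omega)$ is not $\kappa$-regular. The cost is polynomial in $1/\kappa$ and the quantities listed in Theorem* 1.1.

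In this case the matrix $G$ is block diagonal over the samples, so regularity is checked by one singular value computation per sample. For example, with one hidden ReLU layer it holds whenever $W^1(W^1)^T\succeq\kappa^2I$. We do not claim that the test always succeeds.

In summary, random offsets make near-approximate directional stationarity attainable at polynomial cost at every depth, with depth entering only through the size and $\Gamma$. The exponent is far too large for the bound to be a practical recommendation. The theorem also does not say that $\bar\theta$ itself satisfies (1.3), because Lemma 4.2 gives no efficient way to find $\hat w$. Whether the $\varepsilon$-d-stationary point itself can be computed in smoothed polynomial time is not settled here.
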